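# A SHORT CONVERGENCE PROOF FOR THE DINI ALGORITHM IN LC¹ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Sun, Sampaio and Yuan for their line-search method based on the second order Dini upper directional derivative. Every accumulation point is stationary if the curvature along the computed directions is uniformly positive and each direction achieves a fixed fraction of the best model decrease along the negative gradient. The proof is one two-sided estimate of the model decrease. We also prove superlinear convergence when the curvature at the iterates is uniformly positive in all directions, the subproblems are solved asymptotically exactly, and the gradient is semi-smooth at an accumulation point. An example shows that semi-smoothness cannot be omitted.

*Key words:* LC¹ optimization, Dini directional derivative, Backtracking, Global convergence, Semi-smoothness.

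## 1. Introduction

A function $f:R^n\to R$ is of class LC¹ if it is differentiable and $\nabla f$ is locally Lipschitzian. Optimality conditions for this class were studied in [6], and Newton-type methods in [12]. Sun, Sampaio and Yuan [15] proposed a line-search method in which the Hessian term of Newton's model is replaced by the second order Dini upper directional derivative $f''_D$. Their global convergence theorem [15, Theorem 4.3] states that every accumulation point of the iterates is stationary if $f$ is bounded below on the initial level set and

$$c_1\|d\|^2\le f''_D(x;d)\le c_2\|d\|^2,\qquad 0<c_1\le c_2. \tag{1.1}$$

A related method was analysed by Đuranović-Miličić [4].

The proof in [15] bounds the level set and the directions, characterizes stationarity through the subproblem, and passes to a limiting subproblem. The last step relies on upper semi-continuity of $f''_D$, which can fail. For $f(x)=x^2+\frac12\max\{x,0\}^2$ we have $f''_D(0;-1)=2$, but $f''_D(x;-1)=3$ for all $x>0$.

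Two standard arguments avoid this difficulty. One verifies that the directions are gradient related and then argues by contradiction along a convergent subsequence of normalized directions [1, Proposition 1.2.1]. The other, which is the shortest earlier route we know, is carried out for a damped Newton method in LC¹ optimization by Khanh, Mordukhovich, Phat and Tran [7, Theorem 3.4], [8, Theorem 3.2]. It bounds the directions, applies the descent lemma, bounds the step sizes away from zero, and bounds the gradient by the direction.

Our proof omits these intermediate steps. The last rejected trial step bounds the model decrease directly, by a quantity which the accepted steps force to zero. From (1.1) we need only the lower bound at the pairs $(x_k,d_k)$, and $f$ need not be bounded below. The ingredients are classical: comparison with a gradient step is the Cauchy decrease argument of trust region theory [11], the mean value theorem is applied to a rejected step in [1], and the model decrease serves as a stationarity measure in, for example, [2]. The simplification lies in how they are combined.

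We also revisit the superlinear convergence statement [15, Theorem 4.4]. With weak semi-smoothness as literally defined there, it is false. We prove a corrected version by comparing two values of the model. For earlier results of this type see Qi and Sun [13], Mordukhovich and Sarabi [10], and, on acceptance of the unit step, Facchinei [5]. The trust region method of [15] is not considered.

Section 2 collects notation and background, and Section 3 states the algorithm. Section 4 proves global convergence and then treats the rate.

## 2. Preliminaries

Throughout, $f\in LC^1$ and the norm is Euclidean. Set

$$f''_D(x;d)=\limsup_{\tau\downarrow0}\frac{[\nabla f(x+\tau d)-\nabla f(x)]^Td}{\tau}.$$

This is positively homogeneous of degree two in $d$. If $\nabla f$ has Lipschitz constant $L$ on an open ball containing $x$, the definition gives

$$f''_D(x;d)\le L\|d\|^2. \tag{2.1}$$

*The rest of this section is needed only for superlinear convergence.*

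Let $\partial_B^2f(x)$ be the set of limits of Hessians $\nabla^2f(y)$ as $y\to x$, and let $\partial^2f(x)$ be its convex hull. The latter is a nonempty compact convex set of symmetric matrices [14, Theorem 13.52]. It is upper semi-continuous in $x$, and

$$\nabla f(y)-\nabla f(z)\in\mathrm{co}\{\partial^2f([y,z])(y-z)\};$$

see [3, Propositions 2.6.2 and 2.6.5]. Letting the segment shrink to $x$, we see that every cluster point as $\tau\downarrow0$ of the bounded quotient

$$[\nabla f(x+\tau u)-\nabla f(x+\tau v)]/\tau \tag{2.2}$$

equals $V(u-v)$ for some $V\in\partial^2f(x)$. In particular, $f''_D(x;d)=d^TVd$ for some such $V$.

**Definition 2.1.** *The gradient $\nabla f$ is semi-smooth at $x^*$ if there is a positively homogeneous map $H$ such that $Vh=H(h)+o(\|h\|)$ as $h\to0$, uniformly in $V\in\partial^2f(x^*+h)$.*

The usual definition implies this property, with $H$ the directional derivative of $\nabla f$ at $x^*$ [13, Theorem 2.3]. The following expansions are standard.

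**Lemma 2.2.** *Let $\nabla f$ be semi-smooth at $x^*$ and $\nabla f(x^*)=0$. Put $x=x^*+e$ and $g=\nabla f(x)$. Then, as $e\to0$, uniformly in $V\in\partial^2f(x)$,*

$$Ve=g+o(\|e\|),\qquad f(x)-f(x^*)=\tfrac12g^Te+o(\|e\|^2).$$

*Proof.* The map $t\mapsto\nabla f(x^*+te)$ is Lipschitzian on $[0,1]$. By (2.2), its derivative is almost everywhere of the form $V_te$ with $V_t\in\partial^2f(x^*+te)$. Moreover $V_te=t^{-1}V_t(te)=H(e)+o(\|e\|)$, uniformly in $t\in(0,1]$. Integration gives $\nabla f(x^*+te)=tH(e)+o(\|e\|)$ uniformly in $t$, and then $f(x)-f(x^*)=\frac12H(e)^Te+o(\|e\|^2)$. The case $t=1$ gives $H(e)=g+o(\|e\|)$, and both claims follow. ∎

## 3. The Algorithm and Its Basic Properties

At the iterate $x_k$, write $g_k=\nabla f(x_k)$. The subproblem is to minimize

$$\Phi_k(d)=g_k^Td+\tfrac12f''_D(x_k;d).$$

**Algorithm 3.1** ([15, Algorithm 3.3]).

**Step 0.** Choose $x_0$, $\epsilon\ge0$, $\rho,\sigma\in(0,1)$ and $\beta\in(0,1]$. Put $k=0$.

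**Step 1.** Stop if $\|g_k\|\le\epsilon$. Otherwise find an approximate solution $d_k$ of the subproblem, in the sense that

$$\Phi_k(d_k)\le\beta\,\Phi_k(-\lambda g_k)\quad\text{for all }\lambda\ge0. \tag{3.1}$$

Put $q_k=f''_D(x_k;d_k)$.

**Step 2.** Let $t_k$ be the first number $t$ among $1,\rho,\rho^2,\dots$ such that

$$f(x_k+td_k)-f(x_k)\le-\tfrac12\sigma tq_k. \tag{3.2}$$

**Step 3.** Put $x_{k+1}=x_k+t_kd_k$, increase $k$ by one, and return to Step 1.

**Remarks.**

1. Algorithm 3.3 of [15] does not quantify "approximate". Some requirement is necessary: for $f(x)=x^2/2$, the directions $d_k=-2^{-k-2}x_k$ decrease the model and admit unit steps, yet $x_k$ has a nonzero limit. Condition (3.1) holds for exact solutions. It also holds whenever $\Phi_k(d_k)\le\beta\inf\Phi_k$, the criterion used in [15, Section 5]. The residual test [15, (3.5)] is treated after Theorem 4.1.

2. Under (1.1) the algorithm is well defined. Minimizing the quadratic $\lambda\mapsto\Phi_k(-\lambda g_k)$ gives a direction satisfying (3.1). Any such direction has $\Phi_k(d_k)<0$, so $d_k\ne0$ and $g_k^Td_k<-\frac12q_k<-\frac12\sigma q_k$. Hence (3.2) holds for all small $t>0$.

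## 4. Convergence

We begin with the main result, which contains [15, Theorem 4.3].

**Theorem 4.1.** *Let $f\in LC^1$, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 3.1. Suppose that $q_k\ge c\|d_k\|^2$ for some $c>0$ and all $k$. Then every accumulation point of $\{x_k\}$ is a stationary point of $f$.*

*Proof.* Let $x_k\to\bar x$ along an infinite index set $K$. By (3.2),

$$f(x_k)-f(x_{k+1})\ge\tfrac12\sigma c\,t_k\|d_k\|^2.$$

So $f(x_k)$ decreases to $f(\bar x)$ and $t_k\|d_k\|^2\to0$. Since $t_k\le1$, also $t_kd_k\to0$. Thus, for large $k\in K$, the points $x_k$ and $x_k+t_kd_k/\rho$ lie in a fixed open ball about $\bar x$ on which $\nabla f$ has a Lipschitz constant $L>0$. For these $k$, (3.1) with $\lambda=1/L$ and (2.1) give

$$\frac{\beta}{2L}\|g_k\|^2\le-\Phi_k(d_k)=-g_k^Td_k-\tfrac12q_k. \tag{4.1}$$

If $t_k=1$, the right side is at most $\|g_k\|\,\|t_kd_k\|$.

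If $t_k<1$, then (3.2) failed for $t=t_k/\rho$. By the mean value theorem, some $y$ between $x_k$ and $x_k+t_kd_k/\rho$ satisfies $\nabla f(y)^Td_k>-\frac12\sigma q_k\ge-\frac12q_k$. The right side of (4.1) is then at most

$$[\nabla f(y)-g_k]^Td_k\le\frac L\rho\,t_k\|d_k\|^2. \tag{4.2}$$

Both bounds tend to zero along $K$, while $g_k\to\nabla f(\bar x)$. Hence $\nabla f(\bar x)=0$. ∎

**Remarks.**

1. If the lower bound in (1.1) holds for all $x$ and $d$, the whole sequence converges. Indeed, $t\mapsto\nabla f(x+td)^Td$ is locally Lipschitzian, with derivative $f''_D(x+td;d)\ge c_1\|d\|^2$ almost everywhere. So $f$ is strongly convex, the iterates are bounded, and their only accumulation point is the minimizer.

2. The proof is unchanged if $f''_D(x_k;d)$ is replaced by $d^TB_kd$ with $cI\preceq B_k\preceq MI$, the safeguard suggested in [15]. One takes $L\ge M$.

3. The theorem also holds if (3.1) is replaced by $\Phi_k(d_k)\le0$, which is used throughout [15], together with the residual test
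$$\|g_k+(\nabla f)'_D(x_k;d_k)\|\le\eta\|g_k\|,\qquad \eta<1,$$
where the upper Dini derivative is taken componentwise. When $t_k<1$, the left side of (4.2) exceeds $\frac12(1-\sigma)q_k\ge\frac12(1-\sigma)c\|d_k\|^2$. When $t_k=1$, we have $d_k=t_kd_k$. So $d_k\to0$ along $K$, and the test gives $(1-\eta)\|g_k\|\le\sqrt n\,L\|d_k\|\to0$.

We now turn to the rate of convergence. The proof compares $d_k$ with the ideal step $x^*-x_k$ and needs no optimality condition for the subproblem.

**Theorem 4.2.** *Let $f\in LC^1$, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 3.1. Suppose that*

(a) *$f''_D(x_k;d)\ge c\|d\|^2$ for some $c>0$ and all $k$ and $d$;*

(b) *$\Phi_k(d_k)\le\beta_k\inf\Phi_k$, where $0<\beta_k\le1$ and $\beta_k\to1$;*

(c) *$\nabla f$ is semi-smooth at an accumulation point $x^*$ of $\{x_k\}$.*

*Then $t_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

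*Proof.* Theorem 4.1 gives $\nabla f(x^*)=0$, so $x_k\ne x^*$ for all $k$. Let $k\to\infty$ along any index set on which $x_k\to x^*$. Drop the subscript $k$, and put $e=x-x^*$ and $w=e+d$. From $\Phi(d)\le0$ and (a) we get $\|d\|\le2\|g\|/c$. Hence $g$, $d$ and $w$ are all $O(\|e\|)$.

By Lemma 2.2, $f''_D(x;-e)=g^Te+o(\|e\|^2)$. Therefore (b) gives

$$2\Phi(d)\le2\beta_k\Phi(-e)=-g^Te+o(\|e\|^2). \tag{4.3}$$

For a lower bound, fix $k$ and choose $\tau_j\downarrow0$ realizing the upper limit that defines $f''_D(x;w)$. By (2.2), along a subsequence,

$$\frac{\nabla f(x+\tau_jw)-g}{\tau_j}\to V_1w,\qquad\frac{\nabla f(x+\tau_jw)-\nabla f(x+\tau_jd)}{\tau_j}\to V_2e,$$

with $V_1,V_2\in\partial^2f(x)$. Then $w^TV_1w=f''_D(x;w)\ge c\|w\|^2$. Subtracting the two limits and using the symmetry of $V_1$ and Lemma 2.2, we obtain

$$\begin{aligned}q&\ge d^T(V_1w-V_2e)=w^TV_1w-w^TV_1e-d^TV_2e\\&\ge c\|w\|^2-g^Tw-g^Td+o(\|e\|^2).\end{aligned}$$

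Adding $2g^Td$ gives $2\Phi(d)\ge c\|w\|^2-g^Te+o(\|e\|^2)$. Comparison with (4.3) shows that $w=o(\|e\|)$.

It follows that $f(x+d)-f(x^*)=O(\|w\|^2)=o(\|e\|^2)$. Also, by (4.3), $q=2\Phi(d)-2g^Td\le g^Te+o(\|e\|^2)$. Lemma 2.2 now gives

$$f(x)-f(x+d)=\tfrac12g^Te+o(\|e\|^2)\ge\tfrac12q+o(\|e\|^2).$$

Since $q\ge c\|d\|^2=(c+o(1))\|e\|^2$ and $\sigma<1$, the unit step is eventually accepted. Thus $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$ along the index set.

The index set was arbitrary. So there are $\delta>0$ and $k_0$ such that $\|x_{k+1}-x^*\|\le\frac12\|x_k-x^*\|$ whenever $k\ge k_0$ and $\|x_k-x^*\|\le\delta$. As $x^*$ is an accumulation point, the whole sequence converges to it, and the argument applies to the set of all indices. ∎

**Remark.** In place of (a), [15, Theorem 4.4] assumes BD-regularity, meaning that all matrices in $\partial^2_Bf(x^*)$ are nonsingular. This implies the bound in (a) for $x_k$ near $x^*$, provided that $\nabla f$ is semi-smooth throughout a neighborhood of $x^*$ and $\Phi_k$ is bounded below.

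To see this, note that the gradient fields $w\mapsto[\nabla f(x_k+\tau w)-g_k]/\tau$ converge locally uniformly to the directional derivative $H_k$. So $H_k$ is the continuous gradient of $\frac12f''_D(x_k;\cdot)$. A minimizer $w$ of $f''_D(x_k;\cdot)$ on the unit sphere therefore satisfies $H_k(w)=\lambda w$ with $\lambda=f''_D(x_k;w)$, and $\lambda\ge0$ because $\Phi_k$ is bounded below. Approaching $x_k$ in the direction $w$ through points where the Hessian exists, we get from semi-smoothness that $H_k(w)=Vw$ for some $V\in\partial_B^2f(x_k)$. These matrices have uniformly bounded inverses near $x^*$, so $\lambda=\|Vw\|$ is bounded away from zero.

Finally, [15, Theorem 4.4] is stated for weakly semi-smooth gradients. Lemma 2.4 of [15] attributes to such gradients the property in our Definition 2.1, with $H=(\nabla f)'_D(x^*;\cdot)$. If that property is taken as the meaning of the term, then (c) holds. However, Definition 2.2 of [15] asks only that an upper limit of the bounded products $Vh$ exist, which is true for every LC¹ function. The following example, in the spirit of Kummer [9], shows that this is not enough.

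**Example 4.3.** Let $\omega=2\pi/\ln3>5$. Define $f$ on $R$ by $f(0)=f'(0)=0$ and

$$f'(x)=x\bigl(2+\omega^{-1}\sin(\omega\ln|x|)\bigr),\qquad x\neq0.$$

For $x\ne0$,

$$f''(x)=2+\omega^{-1}\sin(\omega\ln|x|)+\cos(\omega\ln|x|)\in[\tfrac45,\tfrac{16}5].$$

So $f\in LC^1$, (1.1) holds everywhere, and $f'$ is BD-regular at the minimizer $0$.

At $x=3^{-k}$ we have $f'(x)=2x$ and $f''(x)=3$. The exact solution of the subproblem is $d=-\frac23x$, with $q=\frac43x^2$. Moreover,

$$f(x)-f(x/3)\ge\int_{x/3}^x\tfrac95s\,ds=\tfrac45x^2>\tfrac12q,$$

so the unit step is accepted for every $\sigma\in(0,1)$. With $x_0=1$ and $\epsilon=0$, the algorithm produces $x_k=3^{-k}$, which converges only linearly.
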